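# Monotone variational inequalities with subgradient halfspaces and no Lipschitz condition: a complexity transition at quadratic growth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many oracle calls are needed to come within distance $\varepsilon$ of the solution of a monotone variational inequality in a Hilbert space. The operator is continuous and bounded near the solution, with no prescribed modulus of continuity. The feasible set satisfies Slater's condition and is seen only through subgradient halfspaces. We assume two-sided growth at the solution, with exponents $1\le q_1<\dots<q_p$, $q_p>1$, on $p$ unknown orthogonal subspaces.

For deterministic methods, the dimension-free complexity is $\Theta(\log^p(1/\varepsilon))$ if $q_p<2$ and $\Theta(\log^{p+1}(1/\varepsilon))$ if $q_p=2$. If $q_p>2$, it is at least of order $\varepsilon^{2-q_p}$, and this is attained up to logarithmic factors when $p=1$ or $1/q_{p-1}+1/q_p>1$. For gradient operators, $O(\log^p(1/\varepsilon))$ calls suffice for all exponents. The upper bounds rest on a dimension-free inequality of Korn type for monotone mappings.

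**MSC:** 90C33; 90C25; 90C60; 47H05

**Keywords:** variational inequalities; subgradient halfspace; non-Lipschitz monotone mapping; oracle complexity; lower bound

## 1 Introduction

Let $H$ be a real Hilbert space, $f:H\to H$ a monotone mapping, and $C=\{x: c(x)\le0\}$, where $c$ is continuous and convex. The problem $VI(C,f)$ asks for $x^*\in C$ with
$$\langle f(x^*),y-x^*\rangle\ge0\quad\text{for all }y\in C.\tag{1.1}$$

The extragradient method [1] and the double projection method [2] need two projections involving $C$ per iteration. Fukushima [3] and Censor, Gibali and Reich [4] used projections onto halfspaces to reduce this cost. Zheng [5] considered two relaxations together. In the second projection of [2], the set $C$ is replaced by the halfspace
$$\{v: c(x)+\langle\xi(x),v-x\rangle\le0\},\qquad \xi(x)\in\partial c(x).\tag{1.2}$$
In addition, $f$ is only required to be continuous and bounded on bounded sets. Zheng closed by asking whether halfspaces can also replace the remaining projection.

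Convergent methods that never project onto $C$ are known [6, 7]. We ask what the two relaxations cost. Without further structure, accuracy $\varepsilon$ can require a power of $1/\varepsilon$ subgradients [8]. For minimization, structure closes much of the gap to linear convergence:

- Davis and Jiang [9] obtain a local bound $O(\log^3(1/\varepsilon))$ for functions, not necessarily convex, that grow sharply across a manifold and quadratically along it.
- Zhang and Sra [10] obtain linear convergence for convex piecewise smooth functions with quadratic growth, with constants depending on the number of pieces.
- Kelner et al. [11] obtain upper and lower bounds containing a product of logarithms for sums of non-interacting smooth functions at different scales.

These results concern objective functions. For monotone mappings that are merely bounded, or for constraints seen through linearizations, the dimension-free bounds known to us are polynomial in $1/\varepsilon$; see, for example, [12, 13].

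We assume that the problem grows like $\|x_j-x_j^*\|^{q_j}$ on each of $p$ unknown orthogonal subspaces, and that Slater's condition holds. The precise conditions are (A1)–(A3) in Section 3. Let $\mathcal T(\varepsilon)$ be the worst-case number of evaluations of $(f,c,\xi)$ that the best deterministic method needs to reach distance $\varepsilon$. In infinite dimension, for $q_p>1$ and a sufficiently large fixed conditioning constant, we prove
$$\mathcal T(\varepsilon)=\begin{cases}\Theta(\log^p(1/\varepsilon)),&q_p<2,\\ \Theta(\log^{p+1}(1/\varepsilon)),&q_p=2,\\ \Omega(\varepsilon^{2-q_p}),&q_p>2.\end{cases}$$
In the last case we also prove $\mathcal T(\varepsilon)=O(\varepsilon^{2-q_p}\log^{p-1}(1/\varepsilon))$, provided that $p=1$ or $1/q_{p-1}+1/q_p>1$. If $f$ is a gradient, $O(\log^p(1/\varepsilon))$ calls always suffice. Thus variational inequalities separate from convex minimization at quadratic growth.

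Strictly complementary problems with two-sided quadratic growth lead to the exponents $(1,2)$. For these exponents the complexity is $\Theta(\log^3(1/\varepsilon))$, while $O(\log^2(1/\varepsilon))$ calls suffice if $f$ is Lipschitz. The lower bounds hold however many halfspaces a method stores.

Several ingredients have precedents. A logarithmic loss in controlling a vector field by its symmetric derivative is classical in finite dimension [14]. Our logarithmic rotation is modelled on the nonlinearity in [15]. Alternating extrapolation with short corrective steps goes back to the ravine method of Gelfand and Tsetlin, and recursive versions appear in [11, 16]. The extragradient estimate for mappings that are Lipschitz up to a bounded error is from [12]. The lower bounds use tridiagonal chains [17, 18] and the usual rotation argument [8, 19].

## 2 Preliminaries

Fix $\mathbf q=(q_1,\dots,q_p)$ with $1\le q_1<\dots<q_p$ and $q_p>1$. Put $\alpha_j=1/q_j$ and $r_j(t)=t^{\alpha_j}$. Let $H=H_1\oplus\dots\oplus H_p$ be an orthogonal decomposition into closed, possibly trivial, subspaces. We write $x_j$ for the component of $x$ in $H_j$, and set
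$$N(x)=\max_j\|x_j\|^{q_j},\qquad Q_t=\{x:N(x)\le t\}.$$
The upper bounds use the condition
$$p=1\quad\text{or}\quad\alpha_{p-1}+\alpha_p>1,\tag{2.1}$$
which always holds when $q_p\le2$. For $0<t\le1/e$, let
$$L(t)=\begin{cases}1,&q_p<2,\\ \log(1/t),&q_p=2,\\ t^{2\alpha_p-1},&q_p>2.\end{cases}$$
Constants implied by $\lesssim$ and $O(\cdot)$ depend only on $\mathbf q$ and on the constant $\kappa$ below, unless stated otherwise.

**Lemma 2.1** *Given $\theta,\theta'>0$, there is $\theta''$, depending only on $\theta,\theta',\mathbf q$, such that for all $t>0$ and $v\in H$,*
$$t\Big(\theta\sum_j\|v_j\|/r_j(t)-\theta'\Big)\le\theta''N(v).$$

*Proof* Let $u=\|v_i\|/r_i(t)$ be the largest of the ratios. If the left side is positive, then $u\ge\theta'/(p\theta)$, so $u$ is at most a constant times $u^{q_i}$. Moreover, $tu^{q_i}\le N(v)$. □

The next lemma takes the place of the Lipschitz condition. Its hypotheses do not include continuity.

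**Lemma 2.2** *Assume (2.1). Let $F$ be monotone on the unit ball and satisfy there $\|F(x)\|\le\kappa$ and $0\le\langle F(x),x\rangle\le\kappa N(x)$. There is $s_0=s_0(\mathbf q)>0$ such that, for $s\le s_0$ and $x,x'\in Q_s$, with $r_j=r_j(s)$:*

1. *$\|F_j(x)\|\lesssim s/r_j$ for $j<p$, and $\|F_p(x)\|\lesssim L(s)s/r_p$;*
2. *$\|F_p(x)-F_p(x')\|\lesssim(s/r_p)\big(1+L(s)\|x_p-x_p'\|/r_p\big)$;*
3. *$\langle F_j(x),x_j\rangle\lesssim(s/r_j)\|x_j\|$ for all $j$.*

*Proof* Choose $s_0\le1/e$ so that $Q_{s_0}$ lies in the unit ball. Put $\Gamma(x,y)=\langle F(x),y\rangle$, which is linear in $y$. For $x,y\in Q_s$, monotonicity gives $\Gamma(x,y)+\Gamma(y,x)\le2\kappa s$. Adding this inequality for the pairs $(x,-y)$, $(-y,-x)$ and $(-x,y)$ gives $-\Gamma(x,y)-\Gamma(y,x)\le6\kappa s$. Hence
$$|\Gamma(x,y)+\Gamma(y,x)|\le6\kappa s\qquad(x,y\in Q_s).\tag{2.2}$$

Let $M_{ij}(s)$ be the supremum of $|\Gamma(x,y)|/s$ over $x\in Q_s\cap H_i$ and $y\in Q_s\cap H_j$. Suppose $2s\le s_0$. For such $x,y$, the points $\hat x=2^{\alpha_i}x$ and $\hat y=2^{\alpha_j}y$ lie in $Q_{2s}$. Applying (2.2) twice,
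$$2^{\alpha_i+\alpha_j}\Gamma(x,y)=2^{\alpha_i}\Gamma(x,\hat y)=-\Gamma(\hat y,\hat x)+O(s)=\Gamma(\hat x,\hat y)+O(s).$$
Therefore
$$M_{ij}(s)\le2^{1-\alpha_i-\alpha_j}M_{ij}(2s)+O(1).$$
Also $M_{ij}=O(1)$ on $(s_0/2,s_0]$. By (2.1), it follows that $M_{ij}(s)=O(1)$ unless $i=j=p$, and that $M_{pp}(s)\lesssim L(s)$.

For $x\in Q_s$ and $y\in Q_s\cap H_j$, (2.2) gives $\Gamma(x,y)=-\sum_i\Gamma(y,x_i)+O(s)$. This proves (1), and also (3) for $j<p$. For $j=p$ it gives
$$\Gamma(x,y)=-\Gamma(y,x_p)+O(s).$$
Subtracting the same formula for $x'$ proves (2). Finally, take $y=r_px_p/\|x_p\|$ when $x_p\ne0$. Then $\Gamma(y,x_p)\ge0$, which proves (3) for $j=p$. □

## 3 The recursive extrapolation algorithm

Let $\kappa\ge1$ and $x^*\in C$. Let $B$ be the closed unit ball centred at $x^*$; the radius is a normalization. A starting point $x^0\in B$ is given.

**Assumption**

- **(A1)** $f$ is monotone and continuous, and $\|f\|\le\kappa$ on $B$.
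- **(A2)** All subgradients of $c$ at points of $B$ have norm at most $\kappa$, and $c\le-1/\kappa$ at some point of $B$.
- **(A3)** For some orthogonal decomposition of $H$,
$$\operatorname{dist}(x,C)\le\kappa N(x-x^*),\quad\langle f(x),x-x^*\rangle\le\kappa N(x-x^*)\qquad(x\in B),$$
$$\langle f(x),x-x^*\rangle\ge\kappa^{-1}N(x-x^*)\qquad(x\in B\cap C).$$

An oracle call at any $x\in H$ returns $f(x)$, $c(x)$ and a subgradient $\xi(x)$. A method knows $\mathbf q$, $\kappa$ and $x^0$, but not the decomposition. We denote by $\mathcal T(\varepsilon)$ the least $n$ for which some deterministic method outputs a point within $\varepsilon$ of $x^*$ after $n$ calls, for every problem satisfying (A1)–(A3) and every choice of subgradients.

**Remark 3.1** (1) The point $x^*$ solves (1.1): apply the last inequality of (A3) at $x^*+\tau(y-x^*)$ and let $\tau\downarrow0$.

(2) Let $H_1$ be the closed span of the normal cone to $C$ at $x^*$, and let $H_2=H_1^\perp$. Suppose that:

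- $-f(x^*)$ is interior to the normal cone relative to $H_1$ (strict complementarity);
- $\operatorname{dist}(x^*+u,C)=O(\|u\|^2)$ for $u\in H_2$;
- $\langle f(x)-f(x^*),x-x^*\rangle$ lies between two positive multiples of $\|x-x^*\|^2$.

Then (A3) holds with $\mathbf q=(1,2)$ and some $\kappa$. Indeed, $f(x^*)\in H_1$, and on $C$ the quantity $\langle f(x^*),x-x^*\rangle$ is at least a positive multiple of $\|(x-x^*)_1\|$.

Under Slater's condition, the second hypothesis holds when $c$ is a maximum of finitely many convex functions with Lipschitz gradients. The third does not imply that $f$ is Lipschitz. An example is $f(x)=4x+\log(1/\|x\|)\,x^\perp$ in the plane, where $x^\perp$ is the rotation of $x$ by a right angle. This mapping is monotone by the computation in Lemma 5.1.

**Lemma 3.1** *Assume (A1)–(A3). There is $\lambda=\lambda(\mathbf q,\kappa)$ such that the mapping*
$$F(x)=f(x)+\lambda\xi(x)\ \text{ if }c(x)>0,\qquad F(x)=f(x)\ \text{ otherwise},$$
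*is monotone and satisfies $\|F\|\lesssim1$ and $N(x-x^*)\lesssim\langle F(x),x-x^*\rangle\lesssim N(x-x^*)$ on $B$.*

*Proof* Put $x^*=0$ and $c_+=\max\{c,0\}$. The mapping $F-f$ is a selection of $\lambda\partial c_+$, so $F$ is monotone.

Let $x\in B$, $y=P_C(x)\in B$ and $d=\|x-y\|$. By (A2), $c_+(x)\le\kappa d$. Moving from $x$ towards the Slater point shows that $d\le2\kappa c_+(x)$. By monotonicity and (A3),
$$\langle f(x),x-y/2\rangle\ge\langle f(y/2),x-y/2\rangle\ge\kappa^{-1}N(y/2)-\kappa d.$$
Since $x=2(x-y/2)-(x-y)$ and $N$ is Lipschitz on $B$, we get $\langle f(x),x\rangle\ge2^{1-q_p}\kappa^{-1}N(x)-O(d)$. When $c(x)>0$ we have $\langle\xi(x),x\rangle\ge c(x)$. A large $\lambda$ therefore gives the lower bound.

For the upper bound, let $c(x)>0$. If $\|x\|\le1/2$, then $\langle\xi(x),x\rangle\le c(2x)\le\kappa^2N(2x)$. If $\|x\|>1/2$, then $N(x)\gtrsim1$. □

**Algorithm 3.1** Select positive integers $K,k_0$ and small numbers $\tau_0,t_0>0$.

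*Step 0.* Starting from $x^0$, perform $k_0$ steps $x\leftarrow x-\tau_0F(x)$. Set $t=t_0$.

*Step 1.* Put $r_j=r_j(t)$, $L_j=1$ for $j<p$, and $L_p=L(t)$. Let $W_1=r_1^2/(KL_1)$. For $i<p$, let
$$W_{i+1}=(2^{n_i}-1)K^2W_i,$$
where $n_i$ is the least positive integer for which $W_{i+1}\ge r_{i+1}^2/(KL_{i+1})$.

*Step 2.* Define $S_1(y)=y-(W_1/t)F(y)$. For $i<p$, let $R_i$ consist of $K^2$ consecutive applications of $S_i$, and define $S_{i+1}(y)=z^{n_i}$, where
$$z^0=y,\qquad z^m=R_i(2z^{m-1}-y)\quad(m=1,\dots,n_i).$$
With $R_0$ the identity, put
$$E(y)=R_{p-1}\big(y+S_p(\tilde y)-\tilde y\big),\qquad\tilde y=S_p(y).$$

*Step 3.* Apply $E$ to $x$ a total of $\lceil K^2L(t)\rceil$ times. Replace $t$ by $t/2$ and return to Step 1.

**Remark 3.2** The algorithm stores $O(p)$ vectors and never projects onto $C$. It uses only the sign of $c(x)$ and the normal of the halfspace (1.2). The map $E$ is an extragradient step built from $S_p$.

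## 4 Convergence of the recursive extrapolation algorithm

Assume (2.1) and (A1)–(A3), and put $x^*=0$. For fixed $t$ we use the variables
$$u_j=x_j/r_j,\qquad\Phi_j(u)=r_jF_j(x)/t.$$
Then $N(x)=tN(u)$ and $\langle F(x),x\rangle=t\langle\Phi(u),u\rangle$. The map $S_1$ becomes $u_j\mapsto u_j-W_1\Phi_j(u)/r_j^2$.

Combine Lemma 3.1, Lemma 2.2(3) with $s=N(x)$, and Young's inequality. This gives $a_1,a_2>0$ such that, whenever $N(x)\le s_0$,
$$\sum_{j\le i}\langle\Phi_j(u),u_j\rangle\ge a_1\|u_i\|^{q_i}-a_2\max_{j>i}\|u_j\|^{q_j}\qquad(1\le i\le p),\tag{4.1}$$
where an empty maximum is zero. Choose $b_p,\dots,b_1\ge3$, in this order, so that
$$a_1(b_i-2)^{q_i}\ge2+a_2\max_{j>i}(3pb_j)^{q_j}.\tag{4.2}$$
Let $U(\theta)=\{u:\|u_j\|\le\theta b_j\text{ for all }j\}$ and $\theta_i=2+3(p-i)$. By Lemma 2.2 there is a constant $\gamma$ such that, for small $t$ and $u,u'\in U(3p)$,
$$\|\Phi_j(u)\|\le\gamma L_j,\qquad\|\Phi_p(u)-\Phi_p(u')\|\le\gamma\big(1+L_p\|u_p-u_p'\|\big).\tag{4.3}$$

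We now take $K$ large, and then $t_0$ small. Constants in $O(1/K)$ do not depend on $K$ or $t$. The symbol $o(1)$ refers to $t\to0$ with $K$ fixed, uniformly over all problems and points considered. By (2.1),
$$\log(1/t)\,(L_jr_i/r_j)^2=o(1)\qquad(i<j).\tag{4.4}$$
Consequently $2\le n_i=O(\log(1/t))$, and
$$\eta_i:=W_i/r_i^2\in[1/(KL_i),\,3/(KL_i)].$$

**Lemma 4.1** *Let $y\in U(\theta_i+1)$ and $y'=S_i(y)$. The points $u^k$ at which $\Phi$ is evaluated lie in $U(3p)$. There are convex weights $\pi_k$ such that, with $g=\sum_k\pi_k\Phi(u^k)$:*

- *(a) $y_j'=y_j-W_ig_j/r_j^2$ for all $j$;*
- *(b) $\|y_j'\|\le b_j$ for $j<i$;*
- *(c) $\sum_k\pi_k\sum_{j<i}\langle\Phi_j(u^k),u_j^k\rangle\le O(1/K)$;*
- *(d) $L_j\sum_k\pi_k\|u_j^k-y_j\|=o(1)$ for $j\ge i$;*
- *(e) $\langle g_i,y_i\rangle\ge1$ if $\|y_i\|\ge b_i-3/2$.*

*Moreover, if $i<p$ and $y\in U(\theta_i)$, then $\|R_i(y)_j\|\le b_j$ for $j\le i$, and $\|R_i(y)_j-y_j\|=o(1/L_j)$ for $j>i$.*

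*Proof* We use induction on $i$. For $i=1$, statements (a)–(d) are immediate. Suppose they hold for $i$.

*Proof of (e).* By (d) and (4.3),
$$\langle g_i,y_i\rangle=\sum_k\pi_k\langle\Phi_i(u^k),u_i^k\rangle+o(1).\tag{4.5}$$
If $\|y_i\|\ge b_i-3/2$, then $\sum_k\pi_k\|u_i^k\|\ge b_i-2$ by (d). Now (4.1), Jensen's inequality, (4.2) and (c) give $\langle g_i,y_i\rangle\ge2-O(1/K)-o(1)\ge1$.

*The map $R_i$.* Let $i<p$, and start in $U(\theta_i)$. Each application of $S_i$ satisfies
$$\|y_i'\|^2=\|y_i\|^2-2\eta_i\langle g_i,y_i\rangle+\eta_i^2\|g_i\|^2.\tag{4.6}$$
If $\|y_i\|\ge b_i-1$, then (e) shows that $\|y_i\|^2$ decreases by at least $1/K$. Otherwise $\|y_i'\|\le b_i$, because the step has length at most $3\gamma/K$.

The blocks $j<i$ are controlled by (b). A block $j>i$ moves in total by at most $K^2W_i\gamma L_j/r_j^2$, which is $o(1/L_j)$ by (4.4). Thus all $K^2$ applications start in $U(\theta_i+1)$. For $K\ge(3pb_i)^2$, block $i$ ends with norm at most $b_i$. This proves the last assertion of the lemma.

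Summing (4.6) shows that the average of $\langle g_i,y_i\rangle$ over the $K^2$ applications is at most $O(1/K)$. By (4.5) and (c), we conclude that
$$\text{the average over these applications of }\ \sum_k\pi_k\sum_{j\le i}\langle\Phi_j(u^k),u_j^k\rangle\ \text{ is at most }O(1/K).\tag{4.7}$$

*The map $S_{i+1}$.* Let $y\in U(\theta_{i+1}+1)$, $n=n_i$ and $V=K^2W_i$. Let $g^m$ be the average of the vectors $g$ in the $m$th application of $R_i$. Then
$$z_j^m-y_j=2(z_j^{m-1}-y_j)-Vg_j^m/r_j^2.$$
We check inductively that each application of $R_i$ starts in $U(\theta_i)$. This is clear for $m=1$. For $m>1$, a block $j\le i$ of $2z^{m-1}-y$ has norm at most $(\theta_{i+1}+3)b_j=\theta_ib_j$. A block $j>i$ differs from $y_j$ by at most $2W_{i+1}\gamma L_j/r_j^2\le6\gamma/K\le1$.

Solving the recursion gives (a), with the $m$th application carrying total weight $2^{n-m}/(2^n-1)\le2^{1-m}$. Statement (b) follows from the property of $R_i$, and (c) follows from (4.7).

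For (d), let $j>i$. Within the $m$th application of $R_i$, every application of $S_i$ starts within $2^mV\gamma L_j/r_j^2$ of $y_j$ in block $j$. Using (d) at level $i$, the quantity to be estimated is at most
$$2nV\gamma L_j^2/r_j^2+o(1).$$
This is $o(1)$ by (4.4), since $V\le3Kr_i^2$. □

**Lemma 4.2** *Step 3 maps $U(2)$ into $U(1)$, and all its queries lie in $U(3p)$.*

*Proof* Let $y\in U(2)$, $\tilde y=S_p(y)$ and $y^\circ=y+S_p(\tilde y)-\tilde y$. By Lemma 4.1, $\tilde y\in U(3)$ and $y^\circ\in U(5)$. The lemma therefore applies to every operation in $E$, and $\|E(y)_j\|\le b_j$ for $j<p$.

Write $\eta=\eta_p$. Let $g,\tilde g$ be the vectors of Lemma 4.1 for the two applications of $S_p$. Then $\tilde y_p=y_p-\eta g_p$ and $y_p^\circ=y_p-\eta\tilde g_p$, so
$$\|y_p^\circ\|^2=\|y_p\|^2-2\eta\langle\tilde g_p,\tilde y_p\rangle-\|y_p-\tilde y_p\|^2+\eta^2\|g_p-\tilde g_p\|^2.$$
By (4.3) and (d), we have $\|g_p-\Phi_p(y)\|\le2\gamma$ and $\|\tilde g_p-\Phi_p(\tilde y)\|\le2\gamma$. Hence
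$$\|g_p-\tilde g_p\|\le\gamma\big(5+L_p\|y_p-\tilde y_p\|\big).$$
Since $\eta L_p\le3/K$, for large $K$ we obtain
$$\|y_p^\circ\|^2\le\|y_p\|^2-2\eta\langle\tilde g_p,\tilde y_p\rangle+50\gamma^2\eta^2.$$

Both $\tilde y_p$ and $y_p^\circ$ are within $3\gamma/K$ of $y_p$. The final application of $R_{p-1}$ moves block $p$ by $o(\eta)$. Thus (e) gives $\|E(y)_p\|^2\le\|y_p\|^2-\eta$ when $\|y_p\|\ge b_p-1$. Otherwise $\|E(y)_p\|\le b_p$. Since $K^2L_p\eta\ge K\ge4b_p^2$, the assertion follows. □

**Theorem 4.1** *Assume (2.1). The parameters of Algorithm 3.1 can be chosen, depending only on $\mathbf q$ and $\kappa$, so that the following holds for every problem satisfying (A1)–(A3). The query points converge strongly to $x^*$. For small $\varepsilon$, they remain within $\varepsilon$ of $x^*$ after*
$$O(\log^p(1/\varepsilon)),\qquad O(\log^{p+1}(1/\varepsilon)),\qquad O(\varepsilon^{2-q_p}\log^{p-1}(1/\varepsilon))$$
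*calls in the cases $q_p<2$, $q_p=2$ and $q_p>2$, respectively.*

*Proof* By Lemma 3.1 there is a constant $a_0>0$ such that, on $B$,
$$\|x-\tau_0F(x)\|^2\le\|x\|^2-a_0\tau_0\|x\|^{q_p}+O(\tau_0^2).$$
For small $\tau_0$ and large $k_0$, Step 0 therefore stays in $B$ and ends with $\|x\|\le t_0$. This point lies in $U(2)$ at scale $t_0$.

Since $r_j(t)\le2r_j(t/2)$, the set $U(1)$ at scale $t$ is contained in $U(2)$ at scale $t/2$. Lemma 4.2 thus applies at every scale, and all queries at scale $t$ are within $O(t^{\alpha_p})$ of $x^*$.

Step 3 makes $O(L(t)\log^{p-1}(1/t))$ calls. Summing over $t=t_02^{-m}$, down to $t$ of order $\varepsilon^{q_p}$, gives the three bounds. □

**Remark 4.1** If the estimates of Lemma 2.2 hold with $L\equiv1$, we may run the algorithm with $L\equiv1$. Then (4.4) holds without (2.1), and the proof gives $O(\log^p(1/\varepsilon))$ calls. This happens in two cases.

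(1) *The mapping $f$ is the gradient of a convex function; the exponents are arbitrary.* Then $F$ is a selection of $\partial h$ for a convex $h$ with $0\le h-h(0)\lesssim N$ on $B$. For $x,y\in Q_s$ and small $s$, we get $\langle F(x),y\rangle\le h(x+y)-h(x)\lesssim s$. Hence $\|F_j(x)\|\lesssim s/r_j$ for every $j$.

(2) *We have $q_p=2$, and $f$ is Lipschitz on $B$.* For $x,y\in Q_s\cap H_p$ and small $s$,
$$\langle F(x),y\rangle\le\langle f(x)-f(y),y\rangle+\langle f(y),y\rangle+\lambda c_+(x+y)\lesssim s.$$
So $M_{pp}$ is bounded. Here the constants also depend on the Lipschitz constant.

## 5 Construction of the hard problems

In Sections 5 and 6 we write $q=q_p$. Implied constants depend only on $\mathbf q$, and $\varepsilon$ is sufficiently small. Coordinates are written $y[m]$. On $\ell^2$, let
$$(Ay)[m]=y[m+1]-y[m-1],$$
where the term with index $0$ is omitted. Then $A$ is skew and $\|A\|\le2$.

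In this section $1<q\le2$. Fix $a\in(0,1/(8p))$, and if $p\ge2$ require also that
$$(5+2p^2)a<q/q_{p-1}-1.$$
We first construct a chain in $H_p$. We then arrange that each link of the chain costs a number of calls of order $\log^{p-1}(1/\varepsilon)$.

**Lemma 5.1** *There are an integer $M$, a point $y^*\in\ell^2$ with positive decreasing coordinates, and a monotone mapping $G$ on $\ell^2$ with the following properties.*

1. *$M$ is of order $\log(1/\varepsilon)$ if $q<2$, and of order $\log^2(1/\varepsilon)$ if $q=2$. Also $y^*[M+1]\ge2\varepsilon$ and $\|y^*\|\le\varepsilon^{1/2}$.*
2. *If $y[i]=0$ for all $i\ge m$, then $G(y)[i]=0$ for all $i>m$, and $|G(y)[m]|\le\varepsilon^{q-1-4a}$.*
3. *If $q<2$, then $G$ is a selection of $\partial g$ for a convex $g$ with $\|y-y^*\|^q\le g(y)\le6^q\|y-y^*\|^q$.*
4. *If $q=2$, then $G$ is continuous, $G(y^*)=0$, $\|G(y)\|\lesssim1+\|y\|$, and*
$$2\|y-y'\|^2\le\langle G(y)-G(y'),y-y'\rangle\le6\|y-y'\|^2.$$

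*Proof* Let $q<2$. Put $\delta=\varepsilon^{1-a}$, $y^*[m]=\delta2^{-m}$ and $M=\lfloor a\log_2(1/\varepsilon)\rfloor-2$. With the convention $y[0]=\delta$, define
$$D(y)=\Big(\sum_{m\ge1}(2y[m]-y[m-1])^2\Big)^{1/2},\qquad g(y)=\max\{D(y),\,6\|y\|-9\delta\}^q.$$
We have $\|y-y^*\|\le D(y)\le3\|y-y^*\|$ and $\|y^*\|<\delta$, which gives (3). Let $G$ be the gradient of the $q$th power of an active branch. If $\|y\|\ge4\delta$, only the second branch is active, and $G(y)$ is parallel to $y$. Otherwise $\|G(y)\|\lesssim\delta^{q-1}$. The form of $D$ now gives (2).

Let $q=2$. Put $\Lambda=a\log(1/\varepsilon)$, $\delta=2\varepsilon^{1-2a}$ and $M=\lfloor\Lambda^2\rfloor-1$. Define $\vartheta\in(0,1)$ by $\Lambda(\vartheta^{-1}-\vartheta)=4$, so that $\vartheta\ge e^{-2/\Lambda}$. Put $y^*[m]=\delta\vartheta^m$. Then $y^*[M+1]\ge2\varepsilon$ and $\|y^*\|\le\delta\sqrt\Lambda$. The vector $b=(4I+\Lambda A)y^*$ is $\Lambda\delta$ times the first unit vector.

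With $R=\delta\sqrt\Lambda\,e^\Lambda\le\varepsilon^{1-4a}$, define
$$\omega(r)=\min\{\Lambda,\max\{0,\log(R/r)\}\},\qquad G(y)=4y+\omega(\|y\|)Ay-b,$$
where $\omega(0)=\Lambda$. Then $G(y^*)=0$. The inequality $r\omega(r)\le R$ gives (2) and the bound on $\|G\|$. For $0<\|y'\|\le\|y\|$, skewness of $A$ gives
$$\begin{aligned}\big|\langle\omega(\|y\|)Ay-\omega(\|y'\|)Ay',\,y-y'\rangle\big|&=\big|\omega(\|y\|)-\omega(\|y'\|)\big|\,\big|\langle Ay',y-y'\rangle\big|\\&\le2\|y'\|\log\frac{\|y\|}{\|y'\|}\,\|y-y'\|\le2\|y-y'\|^2.\end{aligned}$$
The case $y'=0$ is immediate. This proves (4). □

Let $H_p=\ell^2$, and call its unit vectors the nodes of level $p$. If $p\ge2$, put
$$\beta_j=\alpha_j-\alpha_{j+1}\in(0,1/2],\qquad d=\Big\lfloor a\min_j\beta_j\,\log_4(1/\varepsilon)\Big\rfloor.$$
Each of the first $M$ nodes of level $p$ is the root of an ordered tree. In these trees, every node of level $j+1$ has $d$ children of level $j$, down to level $1$. For $j<p$, the nodes of level $j$ form an orthonormal basis of $H_j$.

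A node $e$ of level $j$ that is the $i$th child of its parent has weight $s_e=4^i\varepsilon^{2aj\beta_j}$. Thus
$$\varepsilon^{2aj}\le s_e^{1/\beta_j}\le\varepsilon^{(2j-1)a}.\tag{5.1}$$
In particular, all weights are at least $\varepsilon^{ap}$ and tend to zero with $\varepsilon$. On $X=H_1\oplus\dots\oplus H_p$, define
$$(Tz)[e]=z[e]+\sum_{e'\text{ child of }e}s_{e'}z[e'].$$
Let $x^*\in X$ be the point $y^*\in H_p$. Then $Tx^*=x^*$, $(Tz)_1=z_1$, and $\|(Tz)_j-z_j\|\le\|z_{j-1}\|$ for $j\ge2$.

Number the $n=Md^{p-1}$ leaves from left to right; for $p=1$ they are the first $n=M$ nodes. For the $k$th leaf, let $e_1,\dots,e_p$ be the path from it to its root. Every other node lies to the left or to the right of this path. Let $X_k$ be the span of the nodes on the path or to its left.

For $j<p$, write $s_j=s_{e_j}$, and let $w_j$ be the sum of $s_ee$ over $e_j$ and its left siblings. Put
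$$h_1=e_1,\qquad h_j=e_j+w_{j-1}\quad(2\le j\le p).$$
Then $\|w_j\|\le2s_j$, $\langle h_j,h_{j+1}\rangle=s_j$, and $h_i\perp h_j$ when $|i-j|\ge2$. Define
$$V_k^+=X_k\cap\{h_2,\dots,h_p\}^\perp,\qquad V_k=V_k^+\cap h_1^\perp.$$
A vector $z$ lies in $V_k$ exactly when $Tz$ vanishes on the path and to its right. The same description holds for $V_k^+$, with $e_1$ exempted. Hence
$$V_k\subset V_k^+\subset V_{k+1},$$
where we put $V_{n+1}=V_n^+$.

**Lemma 5.2** *If $p\ge2$, there is a convex function $\varphi$ on $X$, bounded on bounded sets, such that*
$$\max_{j<p}\|v_j\|^{q_j}\le\varphi(v)\quad(v\in X),\qquad\varphi(v)\lesssim N(v-x^*)\quad(\|v-x^*\|\le2),$$
*and $\partial\varphi(z)\cap V_k^+\ne\emptyset$ whenever $z\in V_k$ and $k\le n$.*

*Proof* Let $\psi(v)=\|2v\|^q-1$ and $\varphi_0(v)=\max\{\psi(v),\max_{j<p}\|v_j\|^{q_j}\}$. For $k\le n$ and $z\in V_k$, we construct an affine function $\ell_{k,z}$ such that:

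- its gradient lies in $V_k^+$;
- $\ell_{k,z}\le\varphi_0$ on $V_k$, with equality at $z$;
- $\ell_{k,z}\le\max\{\psi,\theta N(\cdot-x^*)\}$ on $X$, for a constant $\theta$.

If $\varphi_0(z)=0$, take $\ell_{k,z}=0$. If $\varphi_0(z)=\psi(z)>0$, take the tangent of $\psi$ at $z$, whose gradient is parallel to $z$.

In the remaining case, $t:=\varphi_0(z)=\|z_i\|^{q_i}\in(0,1)$ for some $i<p$. Put $r_j=r_j(t)$ and $g^0=q_i\|z_i\|^{q_i-2}z_i$. We seek
$$\ell_{k,z}(v)=\langle g,v\rangle-(q_i-1)t,\qquad g=g^0+\sum_{j=1}^p\mu_jh_j.$$
On $V_k$ this agrees with the tangent of $\|v_i\|^{q_i}$ at $z$, so the second property holds. The first property amounts to
$$s_{j-1}\mu_{j-1}+\|h_j\|^2\mu_j+s_j\mu_{j+1}=-\langle g^0,h_j\rangle\qquad(2\le j\le p),\tag{5.2}$$
where the last term on the left is absent for $j=p$.

If $q_i=1$, then $i=1$. Take $\mu_1=-\langle g^0,w_1\rangle/s_1$ and all other $\mu_j=0$. Then $\ell_{k,z}(v)\le3\|v_1\|$, as required.

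Suppose $q_i>1$. Put $\sigma_j=s_jr_{j+1}/r_j$, so that $\sigma_j\ge1$ exactly when $t\le s_j^{1/\beta_j}$. By (5.1), these thresholds decrease with $j$. There is therefore $m\in\{1,\dots,p\}$ such that $\sigma_j\ge1$ exactly when $j<m$. In the unknowns $\hat\mu_j=r_j\mu_j/t$, system (5.2) reads
$$\sigma_{j-1}\hat\mu_{j-1}+\|h_j\|^2\hat\mu_j+s_j\frac{r_j}{r_{j+1}}\hat\mu_{j+1}=O(1+\sigma_{j-1}).$$

Set $\hat\mu_m=0$. The equations with $j>m$ form a square system for $\hat\mu_{m+1},\dots,\hat\mu_p$. Its diagonal entries lie in $[1,2]$, its subdiagonal entries lie in $[0,1]$, and its superdiagonal entries tend to zero with $\varepsilon$. It is thus a small perturbation of a triangular system with bounded inverse, and its solution is $O(1)$. The equations $j=m,m-1,\dots,2$ then successively give $\hat\mu_{j-1}=O(1)$, because $\sigma_{j-1}\ge1$. Consequently $\|g_j\|\lesssim t/r_j$ for all $j$.

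If $m=p$, then $\langle g,x^*\rangle=0$. Otherwise $r_p\ge t>\varepsilon^{2ap}\ge\varepsilon^{1/4}$, and so
$$|\langle g,x^*\rangle|\lesssim t\varepsilon^{1/2}/r_p\le t\varepsilon^{1/4}.$$
In both cases,
$$\ell_{k,z}(v)\le t\Big(O(1)\sum_j\|v_j-x_j^*\|/r_j-\frac{q_i-1}{2}\Big).$$
Lemma 2.1 gives the third property.

Let $\varphi$ be the supremum of $\varphi_0$ and all the $\ell_{k,z}$. The stated bounds hold, because $\psi(v)>0$ forces $\|v-x^*\|\ge1/4$.

Finally, let $z\in V_k$. The affine functions with first index at least $k$ are at most $\varphi_0(z)=\ell_{k,z}(z)$ at $z$. So the supremum of those with first index at most $k$ is a convex minorant of $\varphi$ that is exact at $z$. This minorant is finite and depends only on the projection onto $V_k^+$. It therefore has a subgradient at $z$ in $V_k^+$, which also belongs to $\partial\varphi(z)$. □

For $p=1$ we put $\varphi=0$. The next function conceals the new direction produced by $G$. Let
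$$\rho_p=\varepsilon^{q-1-5a},\qquad\rho_j=\varepsilon^{-2ap}\rho_{j+1}\quad(j<p).$$
With $y=Tz$, define
$$\Xi(z)=\varepsilon^{q-1}\max_{m\le M+1}\Big(\frac{y^*[m]}2-y_p[m]\Big)+\sum_{j<p}\rho_j\sum_{e\text{ of level }j}|y[e]|+\frac{\varepsilon^q}4\sqrt{1+\|z\|^2}.$$

**Lemma 5.3** *The function $\Xi$ is strictly convex, and $\Xi(z)\lesssim N(z-x^*)$. If $z\in V_k$ and $k\le n$, then $\Xi(z)>0$, and some element of $T^*G(y_p)+\partial\Xi(z)$ lies in $V_k^+$.*

*Proof* The last term is strictly convex and the others are convex. Put $t=\varepsilon^q$. The first term is at most $\varepsilon^{q-1}(\|y_p-y^*\|-\varepsilon)$. For $j<p$, the dimension of $H_j$ is bounded by a power of $\log(1/\varepsilon)$, so the choice of $a$ gives $\rho_j\sqrt{\dim H_j}\le t/r_j(t)$. Therefore
$$\Xi(z)\le t\Big(3\sum_j\|z_j-x_j^*\|/r_j(t)-\frac12\Big),$$
and Lemma 2.1 gives the upper bound.

Let $z\in V_k$, and let $e_p$ be the $m$th root. Then $y$ vanishes on the path and to its right. Since the coordinates of $y^*$ decrease, the maximum in $\Xi$ is positive and is attained at an index at most $m$. In particular, $\Xi(z)>0$.

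The gradient of the last term is parallel to $z$, so it lies in $V_k$. The other terms, together with $T^*G(y_p)$, contribute a vector $\zeta=T^*\mu$. Here
$$\zeta[e]=\mu[e]+s_e\,\mu[\text{parent of }e]$$
below level $p$, and $\zeta=\mu$ at level $p$. By Lemma 5.1(2), we can take $\mu$ to vanish at the nodes of level $p$ to the right of $e_p$, with $|\mu[e_p]|\le\rho_p$.

At a node of level $j<p$ to the left of the path, take $\mu[e]=\rho_j\operatorname{sign}y[e]$. At all other nodes of level $j<p$ we have $y[e]=0$, so any $\mu[e]\in[-\rho_j,\rho_j]$ is allowed. We choose these values for $j=p-1,\dots,1$ in turn.

To the right of the path, take $\mu[e]=-s_e\mu[\text{parent of }e]$. This is admissible and makes $\zeta[e]=0$. On the path, choose $\mu[e_j]$ so that $\langle\zeta,h_{j+1}\rangle=0$. We have $|\zeta[e_{j+1}]|\le2\rho_{j+1}$, and the weights of the left siblings of $e_j$ sum to at most $s_j/3$. Hence
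$$|\mu[e_j]|\le\frac{2\rho_{j+1}}{s_j}+\frac{\rho_j+\rho_{j+1}}3+\rho_{j+1}\le\Big(\frac13+4\varepsilon^{ap}\Big)\rho_j\le\rho_j.$$
This choice is also admissible, and $\zeta\in V_k^+$. □

## 6 The lower bound

**Theorem 6.1** *Let $H$ be infinite-dimensional, and let $1\le q_1<\dots<q_p$ with $q_p>1$. There is $\kappa_0(\mathbf q)$ such that, for $\kappa\ge\kappa_0$ and all sufficiently small $\varepsilon$, the deterministic complexity under (A1)–(A3) satisfies*
$$\mathcal T(\varepsilon)\gtrsim\begin{cases}\log^p(1/\varepsilon),&q_p<2,\\ \log^{p+1}(1/\varepsilon),&q_p=2,\\ \varepsilon^{2-q_p},&q_p>2.\end{cases}$$
*In particular, the order in Theorem 4.1 is optimal whenever $q_p\le2$ or $p=1$.*

*Proof* Fix a deterministic method, started at $x^0=0$.

*The rotation.* Consider a problem on a separable space $X$, with finite-dimensional subspaces $V_1\subset\dots\subset V_{n+1}$. Suppose that, for $k\le n$, the vectors returned by its oracle on $V_k$ lie in $V_{k+1}$. For a linear isometry $J:X\to H$, put $P=I-JJ^*$, and consider on $H$ the data
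$$x\mapsto Jf(J^*x)+\|Px\|^{q-2}Px,\qquad x\mapsto c(J^*x),\qquad x\mapsto J\xi(J^*x).$$
The added term is zero when $Px=0$. This transformation preserves (A1)–(A3), up to a change of $\kappa$, if the range of $P$ is added to the last block.

Define $J$ arbitrarily on $V_1$. When the $k$th query $x^k$ arrives, extend $J$ from $V_k$ to $V_{k+1}$, with the new directions orthogonal to $x^1,\dots,x^k$. After the output $x^{n+1}$, extend $J$ to $X$, with the new directions orthogonal to all these points.

Then $J^*x^k\in V_k$ for $k\le n+1$, and each answer is determined when it is given. Hence the method fails after $n$ calls if $\operatorname{dist}(x^*,V_{n+1})>\varepsilon$.

*The case $q\le2$.* We use Section 5, where $n=Md^{p-1}$ has the asserted order. Every point of $V_{n+1}$ vanishes at the $(M+1)$st node of level $p$. Its distance from $x^*$ is therefore at least $2\varepsilon$.

With $y=Tz$ and $\Xi_+=\max\{\Xi,0\}$, put
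$$\begin{aligned}f_0(z)&=0,&\Theta(z)&=\varphi(z)+\Xi_+(z)+g(y_p)&&\text{if }q<2,\\f_0(z)&=T^*G(y_p),&\Theta(z)&=\varphi(z)+\Xi_+(z)&&\text{if }q=2,\end{aligned}$$
where $g$ is the function in Lemma 5.1(3). The mapping $f_0$ is continuous and monotone. The function $\Theta$ is convex and nonnegative, and $\Theta(z)\lesssim N(z-x^*)$ for $\|z-x^*\|\le2$.

For $z\in V_n$, take the least $k$ with $z\in V_k$. Lemmas 5.2 and 5.3 provide $\sigma(z)\in\partial\Theta(z)$ with $f_0(z)+\sigma(z)\in V_k^+$, and a subgradient of $\varphi$ in $V_k^+$. We use the following provisional problem.

- If $q_1>1$, take $f=f_0+\sigma$ and $c\equiv-1$ on $X$.
- If $q_1=1$, take $f(z,\tau)=(f_0(z)+\sigma(z),1)$ and $c(z,\tau)=\varphi(z)-\tau$ on $X\times\mathbb R$. The solution is $(x^*,0)$, and the new axis is added to $H_1$ and to every $V_k$.

The rotation argument shows that the method fails on this problem. It remains to replace $\sigma$ by a continuous mapping without changing any answer.

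Let $z^1,\dots,z^m\in V_n$ be the distinct points at which $\sigma$ was evaluated, and put
$$\ell_i(z)=\Theta(z^i)+\langle\sigma(z^i),z-z^i\rangle.$$
Since $\Xi$ is strictly convex and positive at $z^i$, we have $\ell_i(z)<\Theta(z)$ for $z\ne z^i$. In particular, $\ell_i(x^*)<0$.

Let $2p\chi(z)$ be the sum of $\|z_j\|^{q_j}$ over the indices $j<p$ with $q_j>1$, with the term $\|y_p-y^*\|^q$ added if $q<2$. Then $\chi$ is convex and continuously differentiable, and $0\le\chi\le\Theta/2$. Among $\chi,\ell_1,\dots,\ell_m$, the unique largest function is $\ell_i$ at $z^i$, and $\chi$ at $x^*$.

Let $\max_\nu$ be the convolution of the maximum on $\mathbb R^{m+1}$ with a smooth even probability density supported in $[-\nu/2,\nu/2]^{m+1}$. It is smooth, convex and nondecreasing in each argument, and $\max\le\max_\nu\le\max+\nu$. It equals the largest argument whenever that argument exceeds the others by $\nu$. Put
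$$\tilde\Theta=\max\nolimits_\nu(\chi,\ell_1,\dots,\ell_m).$$
For small $\nu$, this convex $C^1$ function equals $\ell_i$ near $z^i$. It also equals $\chi$ on a neighbourhood of $x^*$ that does not depend on $\nu$. Decreasing $\nu$ if necessary, we obtain
$$\nabla\tilde\Theta(z^i)=\sigma(z^i),\qquad\chi(z)\le\tilde\Theta(z)\lesssim N(z-x^*)\quad(\|z-x^*\|\le2).$$
Replacing $\sigma$ by $\nabla\tilde\Theta$ makes $f$ continuous and monotone, and leaves the run of the method unchanged.

We now verify the remaining assumptions. The convex functions $\tilde\Theta$ and $\varphi$ are $O(1)$ on the ball of radius $2$ about $x^*$, so their subgradients are $O(1)$ on the unit ball. When $q_1=1$, we have $c(x^*,1)=-1$. This proves (A1) and (A2).

By convexity,
$$\chi(z)\le\langle\nabla\tilde\Theta(z),z-x^*\rangle\le\tilde\Theta(2z-x^*)\lesssim N(z-x^*)\qquad(\|z-x^*\|\le1).$$
If $q=2$, then $\langle f_0(z),z-x^*\rangle$ is comparable to $\|y_p-y^*\|^2$. If $q_1=1$, the distance from $(z,\tau)$ to $C$ is at most $\varphi(z)+|\tau|$. These facts give the upper bounds in (A3).

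They also show that, on $C$, the inner product in (A3) controls $\|y_p-y^*\|^q$ and every $\|z_j\|^{q_j}$ with $j<p$ and $q_j>1$. If $q_1=1$, it controls the first block as well, since feasible points satisfy $\tau\ge\varphi(z)\ge\|z_1\|$. Finally, $y_p=z_p$ if $p=1$, and otherwise
$$\|z_p-y^*\|^q\lesssim\|y_p-y^*\|^q+\|z_{p-1}\|^{q_{p-1}}\qquad(\|z-x^*\|\le1).$$
This proves the lower bound in (A3). None of the constants depends on $\varepsilon$ or on the method.

*The case $q>2$.* Take $X=H_p=\ell^2$, all other blocks trivial, and $c\equiv-1$. Let $\mu=\varepsilon^{q-2}$, and define $\vartheta\in(0,1)$ by $\vartheta^{-1}-\vartheta=\mu$. Let $y^*$ be the positive multiple of $(\vartheta^m)_{m\ge1}$ with norm $4\varepsilon$. Then $(\mu I+A)y^*$ is a multiple of the first unit vector. With $v=y-y^*$, put
$$f(y)=\min\{\|v\|,\varepsilon\}^{q-2}v+Av+(\|y\|-5\varepsilon)_+^{q-1}\frac y{\|y\|},$$
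where the last term is zero at $y=0$. This is the sum of a skew operator and two continuous gradients of convex functions. It satisfies (A1).

The last term contributes to $\langle f(y),v\rangle$ a number in $[0,\|v\|^q]$, which is at least $(\|v\|/2)^q$ when $\|v\|\ge18\varepsilon$. The first term contributes a number in $[0,\|v\|^q]$, which is at least $18^{2-q}\|v\|^q$ when $\|v\|\le18\varepsilon$. So (A3) holds.

Let $n=\lfloor2/\mu\rfloor$, and let $V_k$ be the span of the first $k-1$ unit vectors. Since $\vartheta\ge e^{-\mu/2}$, every $y\in V_{n+1}$ satisfies
$$\|y-y^*\|\ge4\varepsilon\vartheta^n\ge4\varepsilon/e>\varepsilon.$$
On $V_{n+1}$, the first two terms of $f$ therefore equal $(\mu I+A)(y-y^*)$. It follows that $f(V_k)\subset V_{k+1}$ for $k\le n$. The rotation argument completes the proof. □

## 7 Conclusion

Under Slater's condition and two-sided growth, the dimension-free deterministic complexity of monotone variational inequalities with subgradient halfspaces is polylogarithmic exactly when no growth exponent exceeds two. No Lipschitz constant is needed. At exponent two, allowing arbitrary continuous monotone mappings raises the bound by one logarithm, and this loss is unavoidable.

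For $q_p>2$ and $p\ge2$ our bounds do not match. They differ by logarithmic factors under (2.1), and Theorem 4.1 does not apply when (2.1) fails. The algorithm requires $\mathbf q$ and a bound on $\kappa$, and we have not optimized its constants. The lower bounds are proved for deterministic methods only.
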